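\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amsmath, amsthm, mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Martingale Posteriors via Hill's Prediction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hill's rule $A_n$ gives the same predictive probability to each gap between the ordered observations. No countably additive exchangeable sequence obeys it. Filling the gaps uniformly gives an asymptotically exchangeable sequence, but one whose predictive distributions are not a martingale. We show that the rule can hold exactly, at every step, together with the martingale property. Among all updates which achieve this, exactly one changes the predictive least in expected Kullback--Leibler divergence, and it is an explicit beta quantile transformation. Its posterior draws have dimension $1/2$, and no martingale model obeying the rule has draws of larger dimension. If only the gap receiving the new observation may change shape, the optimal update is an arcsine transformation and the largest possible dimension is $1/(2\log\pi)$.
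\end{abstract}

\section{Introduction}

A predictive model does two jobs when it is used for posterior inference. It states a belief about the next observation, and it generates the missing part of the population, from which the posterior is read off. The two need not agree. If the predictive distributions drift on average while missing values are being imputed, then the posterior is centered on something other than the stated belief, although no information has arrived in the meantime.

Write $P_m$ for the distribution of $X_{m+1}$ given $X_{1:m}$. The condition which excludes such a drift is
\begin{equation}\label{eq:mart}
\E\{P_{m+1}(B)\mid X_{1:m}\}=P_m(B)\quad\mbox{for every Borel set }B.
\end{equation}
It defines the conditionally identically distributed sequences of \cite{Berti04}, and it is the basis of the martingale posteriors of \cite{Fong23}. It is weaker than exchangeability and stronger than asymptotic exchangeability.

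A second requirement, of a different kind, is the rule of \cite{Hill68}, familiar also from conformal prediction: each of the $m+1$ gaps formed by $X_{1:m}$ should have probability $1/(m+1)$ under $P_m$. Hill showed that no countably additive exchangeable law has this property. \cite{Lane78} obtained exchangeable laws by giving up countable additivity; see also \cite{Hill93}. \cite{Datta25} have recently used this history to argue that conformal prediction is separated from coherent sequential updating. The closest work to the present paper is \cite{Bissiri26}, who keep countable additivity, make $P_m$ uniform within each gap, and prove asymptotic exchangeability. Their model, which we call the uniform model, does not satisfy \eqref{eq:mart}.

Hill's rule leaves open the shape of $P_m$ within the gaps. So can the shapes be chosen to make $(P_m)$ a martingale, and if they can, what is the best choice? As far as we know this has not been asked. We first show that the obvious repairs fail: no fixed shape works, and neither does any scheme with symmetric shapes. Nevertheless, every continuous distribution obeying Hill's rule can be continued to a martingale which obeys it forever. We give two constructions, the {\sl beta model} and the {\sl arcsine model}. The second is {\sl local}, meaning that a gap keeps its shape until an observation falls in it.

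Each construction is optimal in two senses. It is the unique update in its class which minimizes the expected Kullback--Leibler divergence of $P_{m+1}$ from $P_m$. Also, when it starts from a density, its limit $P_\infty$ has the largest dimension possible in its class. The optimal values are as follows, with natural logarithms.
\begin{center}
\begin{tabular}{lccl}
\hline
Class & Least divergence & Largest dimension & Attained by\\
\hline
martingale & $\sim 1/m$ & $1/2$ & beta model\\
local martingale & $\sim(2\log\pi-1)/m$ & $1/(2\log\pi)\approx0.437$ & arcsine model\\
\hline
\end{tabular}
\end{center}
Here and below, ``local'' refers to the gaps and not to stopping times. The bounds need no smoothness assumptions, and the shapes may depend on the whole past.

Dimensions are classical when gaps are split at independent and identically distributed relative positions. The limit is then, in each initial gap, a random distribution of \cite{Dubins67}. The formula of \cite{Kinney64} gives $1/2$ for the uniform model and $1/(2\log2)\approx0.721$ when new points are put at midpoints. Hence our bound of $1/2$ is not a consequence of Hill's rule alone, and the beta model gains the martingale property with no loss of dimension relative to the uniform model. That formula covers none of the models studied here, since none of them has a fixed shape. For general martingale and almost martingale predictives, \cite{Berti13} and \cite{Battiston26} give criteria for absolute continuity of the limit, which do not address its dimension.

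Some of our tools are borrowed. Updating a predictive through a copula is the idea of \cite{Hahn18}, although Hill's rule forces our copulas to be asymmetric. The arcsine model rests on the stationary law of a Markov chain in \cite{Diaconis99}. The divergence bound is an instance of the Pythagorean identity of \cite{Csiszar75}. Controlling a dimension by entropies over long blocks of scales is in the spirit of \cite{Hochman12}.

Section 2 sets out the framework and rules out fixed shapes. In section 3 we construct the two models and prove that they minimize the divergence. In section 4 we prove the dimension bounds and show that they are attained. Illustrations are in section 5, and section 6 is a short discussion.

\section{The framework}

Let $x_1,\dotsc,x_n$ be distinct observed values in $(0,1)$, where $n=0$ is allowed, and put $X_i=x_i$ for $i\leq n$. For $m\geq n$, let $\sG_m=\sigma(X_{1:m})$ and let $P_m$ be a regular conditional distribution of $X_{m+1}$ given $\sG_m$. The {\sl gaps} at time $m$ are the connected components of $(0,1)\setminus\{X_1,\dotsc,X_m\}$, and $\cI_m$ is the set of them. The length of an interval $I$ is $|I|$. Two constants will recur:
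\[
a_m=\frac{m+1}{m+2},\qquad \alpha_m=\frac{2}{m+2}=2(1-a_m).
\]

\begin{definition}
The sequence $(P_m)_{m\geq n}$ is a \emph{Hill model} if, almost surely, $P_m(I)=1/(m+1)$ for all $m\geq n$ and $I\in\cI_m$. It is a \emph{martingale Hill model} if \eqref{eq:mart} also holds for all $m\geq n$. It is \emph{local} if, almost surely, $P_{m+1}(\cdot\mid I)=P_m(\cdot\mid I)$ whenever $I\in\cI_m$ and $X_{m+1}\notin I$.
\end{definition}

In a Hill model there are no ties, so there are $m+1$ gaps at time $m$. If $Y$ is any random variable with distribution $P_{m+1}$ given $\sG_{m+1}$, and $I\in\cI_m$, then for $x\in I$
\begin{equation}\label{eq:count}
\begin{split}
\P(X_{m+1}\notin I,\ Y\in I\mid\sG_m)&=\frac{m}{(m+1)(m+2)},\\
\P(X_{m+1}\in\d x,\ Y\in I,\ Y<x\mid\sG_m)&=\frac{P_m(\d x)}{m+2},\\
\P(X_{m+1}\in\d x,\ Y\in I,\ Y>x\mid\sG_m)&=\frac{P_m(\d x)}{m+2}.
\end{split}
\end{equation}

For the rest of this section take a martingale Hill model. By \cite{Berti04}, condition \eqref{eq:mart} implies that $P_m$ converges weakly, almost surely, to a random probability measure $P_\infty$, and that
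\begin{equation}\label{eq:mean}
\E\{P_\infty(B)\mid\sG_m\}=P_m(B).
\end{equation}
The distribution of $P_\infty$ is the posterior. As usual, \eqref{eq:mart} and \eqref{eq:mean} extend to sets and integrands which depend measurably on $X_{1:m}$.

Every $P_m$ is almost surely continuous. Indeed, if $T$ is $\sG_m$-measurable then
\[
P_m(\{T\})=\E\{P_N(\{T\})\mid\sG_m\}\leq1/(N+1)\quad\mbox{for all }N>m,
\]
and any atom of $P_m$ would be one of its quantiles of rational order. We write $F_{m,I}$ for the continuous distribution function of $P_m(\cdot\mid I)$.

Our main device is to follow a single point drawn from the limit. Let $Y$ have distribution $P_\infty$ given $X_{1:\infty}$. By \eqref{eq:mean} it has distribution $P_m$ given $\sG_m$, so it lies in a gap $J_m\in\cI_m$. These gaps are nested, and so $\sH_m=\sigma(X_{1:m},J_m)$ is a filtration. Write $\E_m$ for expectation given $\sH_m$. The distribution of $Y$ given $\sH_m$ is
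\[
\nu_m=P_m(\cdot\mid J_m),\quad\mbox{with distribution function }G_m=F_{m,J_m}.
\]
In particular $(\nu_m)$ is a martingale for $(\sH_m)$. Put
\[
U_m=G_m(Y),\quad V_m=G_m(X_{m+1}),\quad \xi_m=\ind(X_{m+1}\in J_m),\quad K_m=\sum_{j=n}^{m-1}\xi_j .
\]
Then $U_m$ is uniform and independent of $\sH_m$. When $\xi_m=1$ we say there is a {\sl split}, and $J_{m+1}$ is then either the left or the right part of $J_m$.

We shall use the following strong law. If $(\Delta_j)$ are martingale differences, then
\begin{equation}\label{eq:slln}
\E\Delta_j^2=O(1/j)\quad\mbox{implies}\quad\sum_{j<m}\Delta_j=o(\log m)\mbox{ almost surely}.
\end{equation}
This follows from $\sum_j1/(j\log^2j)<\infty$, martingale convergence and Kronecker's lemma.

\begin{lemma}\label{lem:tag}
In a martingale Hill model the following hold.

\noindent{\rm (a)} Given $\sH_m$, a split has probability $\alpha_m$. Given $\sH_m$ and a split, $X_{m+1}$ has distribution $\nu_m$ and, independently, $J_{m+1}$ is the left or the right part with probability $1/2$ each.

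\noindent{\rm (b)} If the model is local, then $\xi_m$ and $Y$ are independent given $\sH_m$.

\noindent{\rm (c)} Almost surely, $K_m\sim2\log m$ and $\log P_\infty(J_m)\sim-\log m$.
\end{lemma}

\begin{proof}
For (a), divide \eqref{eq:count} by $\P(J_m=I\mid\sG_m)=1/(m+1)$. In a local model $\nu_{m+1}=\nu_m$ when $\xi_m=0$. Hence $\P(Y\in B,\xi_m=0\mid\sH_m)=(1-\alpha_m)\nu_m(B)$, which is (b).

The first claim of (c) is \eqref{eq:slln} with $\Delta_j=\xi_j-\alpha_j$. For the second, let $m\geq1$ and $I\in\cI_m$. Given $\sG_m$, the sequence $(P_N(I))_{N\geq m}$ is the proportion of white balls in a P\'olya urn which starts with one white and $m$ black balls. By \eqref{eq:mean} its limit is $P_\infty(I)$, which is therefore beta$(1,m)$. The gap $J_m$ equals $I$ with probability $P_\infty(I)$ given $X_{1:\infty}$, so $P_\infty(J_m)$ is beta$(2,m)$. Thus
\[
\E P_\infty(J_m)=2/(m+2),\qquad \E\{1/P_\infty(J_m)\}=m+1.
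\]
Markov's inequality and the Borel--Cantelli lemma give the claim along $m=2^k$, and monotonicity of $P_\infty(J_m)$ gives it for all $m$.
\end{proof}

The next result excludes every model in which one shape is rescaled to fit each gap. With $\theta=1/2$ it also excludes all symmetric shapes, however they depend on the past.

\begin{proposition}\label{prop:nogo}
There is no martingale Hill model with a constant $\theta$ such that, almost surely, $P_m(\cdot\mid I)$ has mean $s+\theta(t-s)$ for all $m\geq n$ and all $I=(s,t)\in\cI_m$.
\end{proposition}

\begin{proof}
Suppose there is one. With $J_m=(s,t)$, put $R_m=(Y-s)(t-Y)$ and $R_m'=(X_{m+1}-s)(t-X_{m+1})$. By Lemma \ref{lem:tag}(a), $\E(\xi_mR_m')=\alpha_m\E R_m$.

If the left part is kept at a split, then $R_m-R_{m+1}=(Y-s)(t-X_{m+1})$, whose mean given $\sH_{m+1}$ is $\theta R_m'$. If the right part is kept, the mean is $(1-\theta)R_m'$. Hence $\E R_{m+1}=(1-\alpha_m/2)\E R_m=a_m\E R_m$, and so $\E R_m=c/(m+1)$ with $c>0$.

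The average of the squared lengths of the two parts is $|J_m|^2/2-R_m'$. Therefore $\E|J_{m+1}|^2=a_m\E|J_m|^2-\alpha_m\E R_m$, that is,
\[
(m+2)\,\E|J_{m+1}|^2=(m+1)\,\E|J_m|^2-\frac{2c}{m+1}.
\]
The harmonic series diverges, so $\E|J_m|^2$ is eventually negative, a contradiction.
\end{proof}

\section{The beta and arcsine models}

For $1/2\leq a\leq1$, let $H_a$ be the beta$(a,a)$ distribution function, with density
\[
h_a(z)=\frac{\{z(1-z)\}^{a-1}}{\beta(a)},\qquad\beta(a)=\frac{\Gamma(a)^2}{\Gamma(2a)},
\]
and let $Q_a=H_a^{-1}$. Thus $Q_1(u)=u$, $Q_{1/2}(u)=\sin^2(\pi u/2)$ and $\beta(1/2)=\pi$. We have $Q_a(1-u)=1-Q_a(u)$ and
\begin{equation}\label{eq:q}
Q_a'=\beta(a)\{Q_a(1-Q_a)\}^{1-a}.
\end{equation}
The mean logarithm of a beta$(a,a)$ variable, $\lambda_a=\int_0^1\log Q_a(u)\,\d u$, is finite and continuous in $a$. By \eqref{eq:q},
\begin{equation}\label{eq:logq}
\int_0^1\log Q_a'(u)\,\d u=\log\beta(a)+2(1-a)\lambda_a .
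\end{equation}

Suppose $P_m$ is continuous and obeys Hill's rule. For $y$ in a gap $I\in\cI_m$ put $u_m(y)=F_{m,I}(y)$, and define
\[
P_m^{(a)}(\d y)=Q_a'(u_m(y))\,P_m(\d y).
\]
This measure is equivalent to $P_m$. It gives mass $1/(m+1)$ to each $I\in\cI_m$, and its conditional distribution function on $I$ is $Q_a\circ F_{m,I}$. For $a<1$ it moves mass from the ends of each gap toward the median of that gap.

\begin{definition}
Both of the following updates give mass $1/(m+2)$ to each $J\in\cI_{m+1}$. The \emph{beta update} has
\[
P_{m+1}(\cdot\mid J)=P_m^{(a_m)}(\cdot\mid J)\quad\mbox{for every }J\in\cI_{m+1}.
\]
The \emph{arcsine update} has
\[
P_{m+1}(\cdot\mid J)=\begin{cases}P_m^{(1/2)}(\cdot\mid J)&\mbox{if $X_{m+1}$ is an endpoint of $J$,}\\ P_m(\cdot\mid J)&\mbox{otherwise.}\end{cases}
\]
The \emph{beta model} and the \emph{arcsine model} apply the respective update at every $m\geq n$.
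\end{definition}

Since $0<u_m(X_{m+1})<1$ almost surely, the conditioning is on sets of positive mass, and $P_{m+1}$ is again continuous. So both recursions are well defined, and each determines a countably additive law for $X_{n+1:\infty}$ by the Ionescu-Tulcea theorem.

\begin{theorem}\label{th:exist}
Let $P_n$ be continuous with $P_n(I)=1/(n+1)$ for all $I\in\cI_n$. Then the beta and arcsine models started at $P_n$ are martingale Hill models, and the arcsine model is local. Consequently, a distribution obeying Hill's rule is the first term of a martingale Hill model if and only if it is continuous.
\end{theorem}

The proof depends on the following Lemma. The case $a=1/2$ is in \cite{Diaconis99}, and \cite{McKinlay16} obtain the stationary densities of many related chains.

\begin{lemma}\label{lem:beta}
Let $1/2\leq a<1$ and let $Z$ be beta$(a,a)$. Given $Z$, let $Z'$ be uniform on $(0,1)$, on $(0,Z)$ or on $(Z,1)$, with probabilities $2a-1$, $1-a$ and $1-a$. Then $Z'$ is beta$(a,a)$.
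\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
The density of $Z'$ is
\[
g(z)=2a-1+(1-a)\int_z^1\frac{h_a(v)}{v}\,\d v+(1-a)\int_0^z\frac{h_a(v)}{1-v}\,\d v .
\]
Hence $g'(z)=(a-1)\{1/z-1/(1-z)\}h_a(z)=h_a'(z)$ on $(0,1)$. Both $g$ and $h_a$ integrate to one, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
Hill's rule and locality hold by construction, and the necessity of continuity was shown in section 2. It remains to prove that $X_{m+2}$ has distribution $P_m$ given $\sG_m$.

Condition on $\sG_m$ and fix $I\in\cI_m$. By \eqref{eq:count} with $Y=X_{m+2}$, the event $X_{m+2}\in I$ has probability $1/(m+1)$. Given this event there are three cases: $X_{m+1}\notin I$; or $X_{m+1}\in I$ and $X_{m+2}<X_{m+1}$; or $X_{m+1}\in I$ and $X_{m+2}>X_{m+1}$. Their probabilities are $2a_m-1$, $1-a_m$ and $1-a_m$. In each of the last two, $X_{m+1}$ has distribution function $F_{m,I}$.

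For the beta model put $Z=Q_{a_m}(F_{m,I}(X_{m+1}))$ and $Z'=Q_{a_m}(F_{m,I}(X_{m+2}))$. In the last two cases $Z$ is beta$(a_m,a_m)$. By the definition of the update, $Z'$ is uniform on $(0,1)$, $(0,Z)$ and $(Z,1)$ in the three respective cases. So $Z'$ is beta$(a_m,a_m)$ by Lemma \ref{lem:beta}. Equivalently, $F_{m,I}(X_{m+2})$ is uniform, which says that $X_{m+2}$ has distribution function $F_{m,I}$.

For the arcsine model, $X_{m+2}$ has distribution function $F_{m,I}$ in the first case by locality. On the union of the other two cases the same follows from the previous argument with $a=1/2$.
\end{proof}

There is a reason for choosing these particular updates. Let $\KL(P,P')=\int\log(\d P/\d P')\,\d P$, taken to be infinite unless $P\ll P'$. In a martingale model the expectation of $\KL(P_{m+1},P_m)$ given $\sG_m$ is the conditional mutual information of $X_{m+1}$ and $X_{m+2}$. It measures how strongly one imputed value influences the next.

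\begin{theorem}\label{th:info}
In every martingale Hill model, and for every $m\geq n$,
\[
\E\{\KL(P_{m+1},P_m)\mid\sG_m\}\geq\log\{a_m\beta(a_m)\},
\]
with almost sure equality if and only if $P_{m+1}$ is almost surely the beta update of $P_m$. If the model is local, then
\[
\E\{\KL(P_{m+1},P_m)\mid\sG_m\}\geq\log a_m+\alpha_m\log\pi,
\]
with almost sure equality if and only if $P_{m+1}$ is almost surely the arcsine update of $P_m$.
\end{theorem}

\begin{proof}
Condition on $\sG_m$. Let $I^*\in\cI_m$ be the gap containing $X_{m+1}$, and let $v=u_m(X_{m+1})$, which is uniform. Define $w_a(y)$ to be $Q_a(v)$ on the left part of $I^*$, $1-Q_a(v)$ on the right part, and $1$ elsewhere. Hill's rule gives each part mass $1/(m+2)$ under $P_{m+1}$, so
\begin{equation}\label{eq:w}
\E\int\log w_a\,\d P_{m+1}=\alpha_m\lambda_a .
\end{equation}

Let $P^*$ be the beta update of $P_m$. By definition,
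\begin{equation}\label{eq:rnbeta}
\log\frac{\d P^*}{\d P_m}(y)=\log a_m+\log Q'_{a_m}(u_m(y))-\log w_{a_m}(y).
\end{equation}
By \eqref{eq:mart}, $u_m(X_{m+2})$ is uniform. So each term is integrable when evaluated at $X_{m+2}$, and \eqref{eq:logq} and \eqref{eq:w} give
\[
\E\int\log\frac{\d P^*}{\d P_m}\,\d P_{m+1}=\log a_m+\log\beta(a_m)+\alpha_m\lambda_{a_m}-\alpha_m\lambda_{a_m}.
\]
Since $P^*$ and $P_m$ are equivalent, it follows that
\[
\E\,\KL(P_{m+1},P_m)=\log\{a_m\beta(a_m)\}+\E\,\KL(P_{m+1},P^*),
\]
where both sides may be infinite. This proves the first claim.

Now let the model be local and let $P^*$ be the arcsine update, so that
\begin{equation}\label{eq:rnarc}
\log\frac{\d P^*}{\d P_m}(y)=\log a_m+\ind(y\in I^*)\log Q'_{1/2}(u_m(y))-\log w_{1/2}(y).
\end{equation}
By locality $u_m(X_{m+2})$ is uniform given $X_{m+2}\notin I^*$. It is also uniform without this conditioning, and hence it is uniform given $X_{m+2}\in I^*$, an event of probability $\alpha_m$. By \eqref{eq:logq} and \eqref{eq:w}, the mean of \eqref{eq:rnarc} at $X_{m+2}$ is $\log a_m+\alpha_m\log\pi$. The conclusion follows as before.
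\end{proof}

The function $\log\{a\beta(a)\}=\log\{2\Gamma(1+a)^2/\Gamma(1+2a)\}$ vanishes at $a=1$ and has derivative $-1$ there. Therefore
\begin{equation}\label{eq:asym}
\log\{a_m\beta(a_m)\}=1/m+O(m^{-2}),
\end{equation}
while the second bound is $(2\log\pi-1)/m+O(m^{-2})$.

\section{The dimension of the posterior}

A main attraction of Hill's rule over the Bayesian bootstrap is that it produces new values. How widely they are spread is measured by the behavior, as $r\downarrow0$, of
\[
d(y,r)=\frac{\log P_\infty([y-r,y+r])}{\log r}.
\]
At typical points the limit is $0$ for a discrete distribution and $1$ for a distribution with a density. Throughout this section we treat two cases together, putting
\[
\begin{array}{lll}
\gamma=1,& Q=Q_1 &\mbox{for general models and for the beta model,}\\
\gamma=\log\pi,& Q=Q_{1/2}&\mbox{for local models and for the arcsine model.}
\end{array}
\]
Let $\lambda=\int_0^1\log Q(u)\,\d u$. Since $\lambda_1=-1$, equation \eqref{eq:logq} shows that in both cases
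\begin{equation}\label{eq:gamma}
\int_0^1\log Q'(u)\,\d u-\lambda=\gamma .
\end{equation}

\subsection{The upper bounds}

\begin{theorem}\label{th:upper}
In every martingale Hill model, almost surely,
\[
\limsup_{r\downarrow0}d(y,r)\leq\frac12\quad\mbox{for $P_\infty$-almost every }y.
\]
If the model is local, then $1/2$ can be replaced by $1/(2\log\pi)$.
\end{theorem}

This is not a consequence of Theorem \ref{th:info}. An update can gain information by creating oscillations on scales much finer than the gaps, and this need not make the gaps short. We therefore measure information on a finite partition, and show that it is used up at the same rate until $Y$ has essentially been located in one cell. The proof needs two Lemmas.

For $0<\delta<1/2$ and a probability vector $p=(p_1,\dotsc,p_L)$, define
\[
\Psi(p)=-\sum_ip_i\log p_i+\frac{4}{\delta^3}\Big(1-\sum_ip_i^2\Big),
\]
so that $0\leq\Psi\leq\log L+4/\delta^3$.

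\begin{lemma}\label{lem:step}
Let $0<\gamma'<\gamma$. For all sufficiently small $\delta$, depending only on $\gamma'$ and $Q$, the following holds for all $L$ and $m$. Let $D_1,\dotsc,D_L$ be disjoint $\sH_m$-measurable intervals which cover $J_m$, and put $p_i=\nu_m(D_i)$ and $p_i'=\nu_{m+1}(D_i)$. Then
\[
\Psi(p)-\E_m\Psi(p')\geq\gamma'\alpha_m\quad\mbox{on the event }\max_ip_i\leq1-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We have $\E_mp_i'=p_i$. So cells with $p_i=0$ can be discarded, and
\begin{equation}\label{eq:drop}
\Psi(p)-\E_m\Psi(p')=\E_m\sum_ip_i'\log\frac{p_i'}{p_i}+\frac4{\delta^3}\,\E_m\sum_i(p_i'-p_i)^2 .
\end{equation}
Both sums are nonnegative. Let $s_i<t_i$ be the values of $G_m$ at the endpoints of $D_i$. The intervals $(s_i,t_i)$ have lengths $p_i$ and, up to endpoints, partition $(0,1)$. Recall that $V_m$ is uniform given a split.

Suppose first that $\delta<p_i\leq1-\delta$ for some $i$. Then $p_i'=0$ if there is a split with $V_m<s_i$ and the left part is kept, or with $V_m>t_i$ and the right part is kept. By Lemma \ref{lem:tag}(a) this has probability $\alpha_m(1-p_i)/2$. So the last term of \eqref{eq:drop} is at least
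\[
\frac4{\delta^3}\,p_i^2\,\frac{\alpha_m(1-p_i)}2\geq2\alpha_m>\gamma'\alpha_m .
\]

Suppose instead that $p_i\leq\delta$ for all $i$, and put $\tilde p_i=Q(t_i)-Q(s_i)$. If the left part is kept at a split, then $p_i'>0$ implies $s_i\leq V_m$, and hence $t_i\leq V_m+\delta$. Jensen's inequality then gives
\[
\sum_ip_i'\log\frac{p_i'}{\tilde p_i}\geq-\log\sum_{i:\,p_i'>0}\tilde p_i\geq-\log Q\big((V_m+\delta)\wedge1\big).
\]
By the symmetry of $Q$, the same holds with $1-V_m$ in place of $V_m$ if the right part is kept. Thus
\begin{equation}\label{eq:part1}
\E_m\Big(\xi_m\sum_ip_i'\log\frac{p_i'}{\tilde p_i}\Big)\geq-\alpha_m\int_\delta^1\log Q(u)\,\d u .
\end{equation}
Next,
\begin{equation}\label{eq:part2}
\E_m\Big(\xi_m\sum_ip_i'\log\frac{\tilde p_i}{p_i}\Big)=\alpha_m\sum_ip_i\log\frac{\tilde p_i}{p_i}\geq\alpha_m\int_0^1\log Q'(u)\,\d u .
\end{equation}
In the general case all three expressions are zero. In the local case the equality holds because $\E_m(\xi_mp_i')=\alpha_mp_i$ by Lemma \ref{lem:tag}(b), and the inequality is Jensen's, since $\tilde p_i/p_i$ is the average of $Q'$ over $(s_i,t_i)$.

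The first term on the right of \eqref{eq:drop} is at least the sum of the left sides of \eqref{eq:part1} and \eqref{eq:part2}. By \eqref{eq:gamma} it is therefore at least $\alpha_m\{\gamma+\int_0^\delta\log Q(u)\,\d u\}$, which exceeds $\gamma'\alpha_m$ for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:length}
Almost surely, $\liminf_{m\to\infty}(-\log|J_m|)/K_m\geq\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Fix $0<\gamma'<\gamma$ and $0<\varepsilon<1$. Choose an integer $k$ with $2^{1-k}\leq\varepsilon/2$, and then $\delta$ as in Lemma \ref{lem:step} with $(k+1)\sqrt\delta\leq\varepsilon/2$. Finally fix $L\geq2$ and put $M=(\log L+4/\delta^3)/\gamma'$.

Let $\sigma\geq n$ be a finite stopping time for $(\sH_m)$. Divide $J_\sigma$ into $L$ intervals $D_1,\dotsc,D_L$ of equal length, and let $\tau$ be the first $m\geq\sigma$ at which $\max_i\nu_m(D_i)>1-\delta$. Put $\eta_m=\xi_m\ind(\sigma\leq m<\tau)$, so that $\E_m\eta_m=\alpha_m\ind(\sigma\leq m<\tau)$. Summing the inequality of Lemma \ref{lem:step} and using the bounds on $\Psi$, we obtain
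\begin{equation}\label{eq:budget}
\E\Big(\sum_{m\geq\rho}\eta_m\,\Big|\,\sH_\rho\Big)\leq M\quad\mbox{for every finite stopping time }\rho\geq\sigma .
\end{equation}
There are infinitely many splits, so $\tau$ is finite. Let $S=K_\tau-K_\sigma=\sum_m\eta_m$. We have $S^2=S+2\sum_m\eta_m\sum_{l>m}\eta_l$, and $\eta_m$ is $\sH_{m+1}$-measurable. Hence \eqref{eq:budget} gives
\begin{equation}\label{eq:moments}
\E(S\mid\sH_\sigma)\leq M,\qquad\E(S^2\mid\sH_\sigma)\leq M+2M^2 .
\end{equation}

Now wait for $k$ more splits, letting $\sigma'$ be the first $m$ with $K_m=K_\tau+k$. Condition on $\sH_\tau$, and let $D$ be the cell with $\nu_\tau(D^c)<\delta$. By the maximal inequality, the martingale $(\nu_m(D^c))_{m\geq\tau}$ ever exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. By Lemma \ref{lem:tag}(a), the expected number of $m\in[\tau,\sigma')$ at which $\nu_m(D^c)\leq\sqrt\delta$, $\xi_m=1$ and $X_{m+1}\notin D$ is at most
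\[
\sqrt\delta\;\E\Big(\sum_{\tau\leq m<\sigma'}\alpha_m\,\Big|\,\sH_\tau\Big)=k\sqrt\delta .
\]
Also by Lemma \ref{lem:tag}(a), the sides kept at these $k$ splits are independent and fair, so they all agree with probability $2^{1-k}$. Thus, with probability at least $1-\varepsilon$, all $k$ splitting points lie in $D$ and each side is kept at least once. Both endpoints of $J_{\sigma'}$ then lie in $D$, and so
\begin{equation}\label{eq:success}
\P\big(|J_{\sigma'}|\leq|J_\sigma|/L\mid\sH_\sigma\big)\geq1-\varepsilon .
\end{equation}

Iterate the construction, with $\sigma_0=n$ and $\sigma_{i+1}=\sigma_i'$. The lengths $|J_m|$ never increase. So \eqref{eq:moments}, \eqref{eq:success} and the strong law for martingale differences with bounded variances give, almost surely,
\[
\limsup_{i\to\infty}\frac{K_{\sigma_i}}{i}\leq M+k,\qquad\liminf_{i\to\infty}\frac{-\log|J_{\sigma_i}|}{i}\geq(1-\varepsilon)\log L .
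\]
For $\sigma_i\leq m<\sigma_{i+1}$ we have $|J_m|\leq|J_{\sigma_i}|$ and $K_m\leq K_{\sigma_{i+1}}$. Therefore
\[
\liminf_{m\to\infty}\frac{-\log|J_m|}{K_m}\geq\frac{(1-\varepsilon)\log L}{(\log L+4/\delta^3)/\gamma'+k}.
\]
Let $L\to\infty$, and then let $\varepsilon\downarrow0$ and $\gamma'\uparrow\gamma$ along sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $0<b<2\gamma$. By Lemmas \ref{lem:tag}(c) and \ref{lem:length}, almost surely $|J_m|\leq m^{-b}$ for all large $m$. For small $r$ take $m=\lceil r^{-1/b}\rceil$. Then $J_m\subset[Y-r,Y+r]$, so by Lemma \ref{lem:tag}(c)
\[
P_\infty([Y-r,Y+r])\geq P_\infty(J_m)=r^{1/b+o(1)} .
\]
Letting $b\uparrow2\gamma$ gives $\limsup_{r\downarrow0}d(Y,r)\leq1/(2\gamma)$ almost surely. This is the claim, because $Y$ has distribution $P_\infty$ given $X_{1:\infty}$.
\end{proof}

\subsection{The bounds are attained}

\begin{theorem}\label{th:exact}
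Suppose $P_n$ obeys Hill's rule and has a density. Then almost surely, for $P_\infty$-almost every $y$,
\[
\lim_{r\downarrow0}d(y,r)=\begin{cases}1/2&\mbox{in the beta model,}\\ 1/(2\log\pi)&\mbox{in the arcsine model.}\end{cases}
\]
\end{theorem}

We need a law of large numbers for the variables $U_j=G_j(Y)$. They are dependent, and they are not adapted to $(\sH_j)$.

\begin{lemma}\label{lem:lln}
In any martingale Hill model, and for any continuous $\phi$ on $[0,1]$,
\[
\frac1{2\log m}\sum_{j=n}^{m-1}\alpha_j\phi(U_j)\to\int_0^1\phi(u)\,\d u\quad\mbox{almost surely.}
\]
If the model is local, the same holds with $\xi_j$ in place of $\alpha_j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Since $\sum_{j<m}\alpha_j\sim2\log m$, uniform approximation reduces the first claim to the case of a Lipschitz $\phi$ with integral zero. Let $j\leq l$. The variable $U_j$ lies in the $\sH_l$-measurable interval $G_j(J_l)$, which has length $\nu_j(J_l)$. By Lemma \ref{lem:tag}(a) a split halves this length on average. So $\E_l\,\nu_j(J_{l+1})=a_l\,\nu_j(J_l)$, and
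\[
\E\,\nu_j(J_l)=\frac{j+1}{l+1}.
\]
Now $\E_l\,\phi(U_l)=0$. Replacing $U_j$ by the left endpoint of $G_j(J_l)$ therefore shows that
\[
|\E\{\phi(U_j)\phi(U_l)\}|\leq C\,\frac{j+1}{l+1},
\]
with $C$ depending only on $\phi$. Hence
\[
\E\Big\{\sum_{j<m}\alpha_j\phi(U_j)\Big\}^2\leq2C\sum_{l<m}\sum_{j\leq l}\alpha_j\alpha_l\,\frac{j+1}{l+1}\leq4C\sum_{l<m}\alpha_l=O(\log m).
\]
Chebyshev's inequality and the Borel--Cantelli lemma give the convergence along $m_k=\lceil\exp(k^2)\rceil$. It extends to all $m$ because $\phi$ is bounded and $\log m_{k+1}/\log m_k\to1$.

In a local model, Lemma \ref{lem:tag}(b) shows that the variables $(\xi_j-\alpha_j)\phi(U_j)$ are martingale differences for the filtration $\sigma(\sH_j,Y)$. The second claim follows from \eqref{eq:slln}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
By Theorem \ref{th:upper} it is enough to show that, almost surely, $\liminf_{r\downarrow0}d(Y,r)\geq1/(2\gamma)$. Let $f_n$ be a density of $P_n$, so that $0<f_n(Y)<\infty$ almost surely. Define densities $f_m$ of $P_m$ recursively from \eqref{eq:rnbeta} or \eqref{eq:rnarc}. We first prove that
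\begin{equation}\label{eq:growth}
\limsup_{m\to\infty}\frac{\log f_m(Y)}{\log m}\leq2\gamma-1\quad\mbox{almost surely.}
\end{equation}
Put
\[
\begin{array}{llll}
c_j=a_j,&\zeta_j=\alpha_j,&\kappa_j=\log\{a_j\beta(a_j)\}&\mbox{in the beta model,}\\
c_j=1/2,&\zeta_j=\xi_j,&\kappa_j=\log a_j+\xi_j\log\pi&\mbox{in the arcsine model.}
\end{array}
\]
Let $W_j=1$ if $\xi_j=0$. Otherwise let $W_j$ be $Q_{c_j}(V_j)$ or $1-Q_{c_j}(V_j)$, according as the left or the right part is kept. By \eqref{eq:q},
\begin{equation}\label{eq:incr}
\log\frac{f_{j+1}(Y)}{f_j(Y)}=\kappa_j+\frac{\zeta_j}2\log\big[Q_{c_j}(U_j)\{1-Q_{c_j}(U_j)\}\big]-\log W_j .
\end{equation}
We sum the three terms separately over $n\leq j<m$.

First, $\sum\kappa_j\sim(2\gamma-1)\log m$, by \eqref{eq:asym} in the beta model and by Lemma \ref{lem:tag}(c) in the arcsine model.

Second, $Q_{c_j}\to Q$ uniformly. So for any $\eta>0$ the middle term is at most $\zeta_j\phi_\eta(U_j)$ for large $j$, where $\phi_\eta=\frac12\log\{Q(1-Q)+\eta\}$. This function is continuous, and its integral decreases to $\lambda$ as $\eta\downarrow0$. By Lemma \ref{lem:lln} the sum of the middle terms is at most $\{2\lambda+o(1)\}\log m$.

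Third, given $\sH_j$ and a split, $W_j$ is beta$(c_j,c_j)$. Hence $\E_j\log W_j=\alpha_j\lambda_{c_j}$ and $\E(\log W_j)^2=O(1/j)$. Since $\lambda_{c_j}\to\lambda$, \eqref{eq:slln} gives $\sum\log W_j=\{2\lambda+o(1)\}\log m$. The terms in $\lambda$ cancel in the sum of \eqref{eq:incr}, which proves \eqref{eq:growth}.

Let $e_m$ be the distance from $Y$ to the nearer endpoint of $J_m$, and let $\varepsilon>0$. Given $\sG_m$, the point $Y$ has density $f_m$. The points of $(0,1)$ within distance $t$ of an endpoint of a gap have Lebesgue measure at most $2(m+1)t$. Hence
\[
\P\big(e_m\leq m^{-2\gamma-2\varepsilon},\ f_m(Y)\leq m^{2\gamma-1+\varepsilon}\big)\leq2(m+1)\,m^{-1-\varepsilon}.
\]
This is summable along $m=2^k$. Together with \eqref{eq:growth}, it shows that almost surely $e_{2^k}>2^{-k(2\gamma+2\varepsilon)}$ for all large $k$. For small $r$, take the largest $k$ with $r\leq2^{-k(2\gamma+2\varepsilon)}$. Then $[Y-r,Y+r]\subset J_{2^k}$, and Lemma \ref{lem:tag}(c) gives
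\[
P_\infty([Y-r,Y+r])\leq P_\infty(J_{2^k})=r^{1/(2\gamma+2\varepsilon)+o(1)}.
\]
Letting $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\section{Illustrations}

We look at the first update in closed form, and then at how a completed data set is generated.

\subsection{The first update}

Take $n=0$ and $P_0$ uniform. Under the uniform model, $X_2$ has density
\[
\frac12\int_u^1\frac{\d v}{v}+\frac12\int_0^u\frac{\d v}{1-v}=-\frac12\log\{u(1-u)\}.
\]
So \eqref{eq:mart} fails at once, with mass moving toward the ends of the gap. Since $a_0=1/2$, the beta and arcsine models coincide at this step, and they give $(X_1,X_2)$ the density
\[
c(v,u)=\frac{\pi\sin(\pi u)}4\times\begin{cases}1/\sin^2(\pi v/2),&u<v,\\ 1/\cos^2(\pi v/2),&u>v.\end{cases}
\]
For each $v$ this puts mass $1/2$ on either side of $v$, and
\[
\int_0^1c(v,u)\,\d v=\frac{\sin(\pi u)}2\Big(\cot\frac{\pi u}2+\tan\frac{\pi u}2\Big)=1.
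\]
Thus $c$ is a copula density under which $X_1$ is the conditional median of $X_2$. Its mutual information is the minimum in Theorem \ref{th:info}, namely $\log(\pi/2)$.

The asymmetry of $c$ cannot be avoided. Hill's rule gives $\P(X_2<X_1\leq x)=x/2$. If the pair were exchangeable, then $\max(X_1,X_2)$ would be uniform, forcing $X_1=X_2$. This is the simplest case of Hill's impossibility result.

\subsection{Sampling}

For observed data one may take $P_n$ to be uniform within each gap, exactly as in \cite{Bissiri26}, and change only the later updates. The posterior mean of $\int g\,\d P_\infty$ is then $\int g\,\d P_n$ for every $P_n$-integrable $g$.

Exact sampling needs only beta distribution and quantile functions. Suppose $J\in\cI_{m+1}$ lies in $I\in\cI_m$ and is given the shape $P_m^{(a)}(\cdot\mid J)$. Then
\begin{equation}\label{eq:back}
F_{m,I}(y)=H_a\{s+(t-s)F_{m+1,J}(y)\},\qquad y\in J.
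\end{equation}
Here $(s,t)=(0,1)$ if $J=I$. For the left and right parts of a split gap it is $(0,Z)$ and $(Z,1)$, where $Z=Q_a(u_m(X_{m+1}))$.

To generate $X_{m+1}$, choose a gap with equal probabilities and draw a uniform variable, which will be $u_m(X_{m+1})$. Carry it back to time $n$ through the maps \eqref{eq:back}, and apply the quantile function of $P_n$ conditioned on the initial gap. The beta model uses $m-n$ maps. The arcsine model uses one for each split in the history of the chosen gap, and $H_{1/2}(z)=(2/\pi)\arcsin\sqrt z$ is elementary. The expected number of these maps is $\sum_{j=n}^{m-1}\alpha_j\leq2\log\{(m+1)/(n+1)\}$. So the arcsine model completes a data set of size $N$ in $O(N\log N)$ expected operations.

\section{Discussion}

Hill's rule is incompatible with countably additive exchangeability, but it is compatible with the coherence used by martingale posteriors. The price is that the shape within a gap records how the gap was formed. In the two models constructed here it depends on the order of the imputed values. The posterior does not depend on the order of the observed values, provided $P_n$ does not. Both updates commute with increasing homeomorphisms, so data on the real line need only a choice of $P_n$, including its two tails.

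All Hill models give the initial gaps the same Dirichlet$(1,\dotsc,1)$ limiting masses, so they differ only between neighboring observations. There the results above give an exact limit to what a martingale model can deliver. If a posterior draw is smoothed with a uniform kernel of bandwidth $r$, its height at a typical point is at least $r^{-1/2+o(1)}$ as $r\downarrow0$, whatever martingale Hill model is used. The beta model attains this rate.

\end{document}
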